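# The number of projection rounds needed to solve the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general fixed-point (GFP) method for the linear complementarity problem LCP$(A,q)$ alternates linear algebra with componentwise projections. We ask how many successive rounds of projections are unavoidable when $A$ is known in advance and all linear algebra is free. A method is modelled as a tree that tests the signs of $W\ge n$ affine functions of $q$ in each round and returns an affine function of $q$. Let $A$ be the five-point Laplacian of order $n$ with a fixed positive diagonal shift, and let $\|q\|_\infty\le1$. For accuracy $2^{-b}$ with $2\le b\le\sqrt n$, we prove that the least worst-case number of rounds is $b/\log(bW/n)$, up to constant factors and an additive constant. Thus the Jacobi form of the GFP method is within a factor $O(\log b)$ of every method in this model, active-set methods included. One exact sweep of the Gauss–Seidel form already needs at least of order $\sqrt n/\log W$ rounds. A weaker lower bound holds for methods with rational steps. In contrast, one round of width $O(nb^2)$ suffices for a fixed tridiagonal stencil from American option pricing.

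## 1. Introduction

We study the linear complementarity problem LCP$(A,q)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^{\mathrm T}(Ax+q)=0. \tag{1.1}$$

Discrete obstacle problems and American option pricing lead to (1.1) with an $M$-matrix $A$; see [2].

Many methods for (1.1) combine linear algebra with componentwise sign tests. Examples are projected relaxation [3], modulus-based splitting [4], and active-set or policy iteration [5–7]. See [8] for a recent review and [9] for a recent parallel solver. Active-set methods solve a linear system in each step and terminate finitely for $M$-matrices. One might hope that some method of this kind needs far fewer steps than a simple fixed-point iteration.

In [1], Fang rewrote (1.1) as $z=z_+-\Omega(Az_++q)$, where $\Omega$ is a positive diagonal matrix. With the usual splitting $A=D-L-U$, this gives the two forms of the GFP method:

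$$z^{(j+1)}=(I-\Omega A)z^{(j)}_+-\Omega q, \tag{1.2}$$

$$z^{(j+1)}=(I-\Omega(D-U))z^{(j)}_++\Omega Lz^{(j+1)}_+-\Omega q. \tag{1.3}$$

In Table 1 of [1], on matrices built from the five-point Laplacian, (1.3) takes fewer steps than (1.2) but over a thousand times more CPU time. Fang attributes this to the need to evaluate (1.3) one entry at a time. Without the projection, a sweep would be a single triangular solve. This suggests the following question.

*If all linear algebra is free, how many successive rounds of projections are needed to solve (1.1), or to carry out one sweep of (1.3)?*

We allow any method that tests $W\ge n$ affine functions of $q$ per round, chosen adaptively, and has an affine output (Definition 2.1). For $\|q\|_\infty\le1$ we obtain the following worst-case answers.

- For the five-point Laplacian with a fixed positive shift and $2\le b\le\sqrt n$, accuracy $2^{-b}$ takes $\Theta(1+b/\log(bW/n))$ rounds, up to an additive constant (Theorem 3.3). Iteration (1.2) takes $O(b)$ rounds with $W=n$.
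- One exact sweep of (1.3) on this grid, with $\Omega=\omega D^{-1}$ and $0<\omega\le2$, takes at least of order $\sqrt n/\log W$ rounds. So does the exact solution of (1.1). For a block tridiagonal matrix with blocks of order four, the exact solution takes at least of order $n/\log W$ rounds (Corollary 3.1).
- For the tridiagonal matrix of [1, (3.9)] with fixed coefficients, one round of width $O(nb^2)$ gives accuracy $2^{-b}$ (Theorem 3.4).

Corollary 3.2 gives a weaker lower bound for methods with rational steps. No complexity-theoretic conjecture is used.

The closest earlier lower bounds are of three kinds. Oracle bounds [10] hide the matrix from the method, whereas here even $A^{-1}$ is free. Other bounds concern one algorithm at a time, such as pivoting on positive definite matrices [11] or policy iteration [7]. The example in [7] needs of order $n$ steps for a tridiagonal problem, which another method in our model solves exactly in one round of polynomial width. Finally, Mulmuley [12] proved parallel lower bounds for flow problems by restricting them to a family with few parameters and many different optimal solutions. We follow his strategy.

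Counting rounds of comparisons goes back to Valiant [13], and our count of sign patterns is that of [14,15]. Producing many linear pieces by repeated folding is familiar from neural networks [16,17]; see [18] for recent depth–width bounds.

The obstacle is that, for an $M$-matrix, each entry of the solution is a convex function of $q$. The support of the solution therefore changes at most $2n$ times along a line. Our main construction shows that a *plane* of right-hand sides can carry exponentially many well-separated solution patterns, even for the five-point Laplacian. We know of no earlier lower bound for this matrix that covers all methods of the above kind.

Section 2 defines the model and collects three lemmas. Section 3 proves the lower and upper bounds. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise. We write $z_+=\max\{0,z\}$, $z_-=(-z)_+$, and $\mathbf 1$ for the vector of ones. Logarithms are to base 2. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse.

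Let $0\le\gamma\le1$ and $d\ge2+2\gamma$. For functions on $\mathbb Z^2$, put

$$(Nx)_\nu=x_{\nu-(1,0)}+x_{\nu-(0,1)}+\gamma\big(x_{\nu+(1,0)}+x_{\nu+(0,1)}\big),\qquad M=dI-N. \tag{2.1}$$

Let $M_m(d,\gamma)$ be the restriction of $M$ to an $m\times m$ square, with zero boundary values. It has order $n=m^2$. For $\mu\ge0$,

$$A_m(\mu)=M_m(4+\mu,1)$$

is the shifted five-point Laplacian, denoted $\widehat A+\mu I$ in [1].

We also use the same stencil on a thin tube. Take the points $(i,j)$ with $1\le i+j\le\ell$, and identify points that differ by a multiple of $(4,-4)$. With $d=4+\mu$ and $\gamma=1$, this gives

$$C_\ell(\mu)=\mathrm{Tridiag}\big(-(I+\Pi),\,(4+\mu)I,\,-(I+\Pi)^{\mathrm T}\big),\qquad n=4\ell,$$

where $\Pi$ is the cyclic shift of order four. All these matrices are $M$-matrices. Indeed, they are diagonally dominant $Z$-matrices, and steps in the direction $(-1,0)$ lead from any row to a strictly dominant row.

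**Lemma 2.1** [2, Section 3.11] If $A$ is an $M$-matrix, then (1.1) has a unique solution $x(A,q)$. It is the least element of $\{x\ge0:Ax+q\ge0\}$.

**Definition 2.1** Fix $A$. A *scheme* with $T$ rounds, width $W$ and degree $\Delta\ge1$ is a rooted tree of height $T$ that is used as follows.

- In round $t=1,\dots,T$, the current node holds $W$ real polynomials in $q$ of degree at most $\Delta^t$. Their signs, in $\{-,0,+\}$, determine the next node.
- Each leaf holds an output $\tilde x(q)$. Its entries are quotients of polynomials of degree at most $\Delta^{T+1}$, whose denominators do not vanish at inputs reaching that leaf.

The scheme is *affine* if all tests and outputs are affine in $q$, in which case we take $\Delta=1$. It has *accuracy* $\varepsilon$ if $\|\tilde x(q)-x(A,q)\|_\infty\le\varepsilon$ whenever $\|q\|_\infty\le1$. It is *exact* if $\varepsilon=0$.

The tree may depend on $A$ and $\varepsilon$ in any way, and unused tests are filled with the zero polynomial.

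Once the signs seen so far are fixed, the iterates of (1.2) are affine in $q$. So each step of (1.2) is one round of an affine scheme of width $n$. The same holds for a modulus-based step with one vector absolute value, and for an active-set step. Products and linear solves cost nothing if their matrices depend only on $A$ and on the observed signs.

Higher degrees account for inner products, rational step lengths, and linear systems whose coefficients depend on the iterate. By Cramer's rule, each such stage of size $O(n)$ multiplies degrees by at most a polynomial in $n$. Square roots and rounding to integers are not included.

**Lemma 2.2** [14; 15, Corollary 2.1] Let $W\ge s$. Then $W$ real polynomials of degree at most $\delta\ge1$ in $s$ variables take at most $(8\mathrm e\delta W/s)^s$ different sign vectors in $\{-,0,+\}^W$.

For $d\ge\mu>0$, let $\mathcal M(d,\mu)$ be the class of symmetric $Z$-matrices with diagonal entries at most $d$ and row sums at least $\mu$. Put

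$$\kappa=\lceil(1+2d)(1+1/\mu)\rceil,\qquad z(A,q)=x-(Ax+q),\quad\text{where } x=x(A,q).$$

Thus $z(A,q)$ solves Fang's equation with $\Omega=I$. Its positive part is $x$ and its negative part is $Ax+q$. For an index set $P$, let $x^P$ equal $-A_{PP}^{-1}q_P$ on $P$ and zero elsewhere. The following facts are standard.

**Lemma 2.3** Let $A\in\mathcal M(d,\mu)$ and $x=x(A,q)$.

(i) Principal submatrices of $A$ and their Schur complements belong to $\mathcal M(d,\mu)$.

(ii) We have $\|x-x(A,q')\|_\infty\le\|q-q'\|_\infty/\mu$. The iterates (1.2) with $\Omega=I/d$ and $z^{(0)}=0$ satisfy
$$\|z^{(j)}_+-x\|_\infty\le(1-\mu/d)^j\|q\|_\infty/\mu .$$

(iii) We have $\|z(A,q)-z(A,q')\|_\infty\le\kappa\|q-q'\|_\infty$, and $\|q\|_p\le\kappa\|z(A,q)\|_p$ for $p=1,\infty$.

(iv) If $x_i>0$ for all $i\in P$, then $\|x-x^P\|_\infty\le\max_{i\notin P}x_i$.

*Proof.* (i) The claim for principal submatrices is clear. Split the indices into $P$ and $V$, and put $G=-A_{PP}^{-1}A_{PV}\ge0$. Since $A_{PP}\mathbf 1+A_{PV}\mathbf 1\ge0$, we have $G\mathbf 1\le\mathbf 1$. The Schur complement $A_{VV}+A_{VP}G$ is symmetric and entrywise at most $A_{VV}$. Its row sums are at least $A_{VV}\mathbf 1+A_{VP}\mathbf 1\ge\mu\mathbf 1$.

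(ii) The solution is the fixed point of $x\mapsto((I-A/d)x-q/d)_+$, and $\|I-A/d\|_\infty\le1-\mu/d$. Both estimates follow.

(iii) Use (ii), the bound $\|A\|_1=\|A\|_\infty\le2d$, and the identities $z=x-Ax-q$ and $q=z_--Az_+$.

(iv) Let $V$ be the complement of $P$. Since $(Ax+q)_P=0$, we have $(x-x^P)_P=Gx_V$. Now use $G\ge0$ and $G\mathbf 1\le\mathbf 1$. $\square$

## 3. The number of rounds

We first construct $2^k$ right-hand sides on $\mathbb Z^2$ that lie in one plane and whose solutions display $k$ arbitrary signs. Throughout, $M$ is given by (2.1), and

$$\alpha=\frac1{8d^2},\qquad \beta=\gamma\alpha\le\frac{\gamma}{32(1+\gamma)^2}\le\frac1{128}.$$

Fix $k\ge1$, and classify the points of $\mathbb Z^2$ as follows.

- A *vertex* is a point $(2i,2j)$ with $0\le i+j\le k$. Its *level* is $i+j$. Its *colour* is $f$ if $i$ is even and $g$ if $i$ is odd.
- A *link* is the midpoint of two vertices at Euclidean distance 2. Its lower and upper ends lie on consecutive levels. A link is *plain* if its upper end has colour $f$, and *rectifying* otherwise.
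- All other points are *dead*.

The neighbours of a link are its two ends and two dead points. A vertex of positive level has two links below it, which lead to one vertex of each colour. Likewise, a vertex of level less than $k$ has two links above it, which lead to one vertex of each colour.

**Lemma 3.1** For every $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\{\pm1\}^k$ there are functions $x^\sigma,q^\sigma$ on $\mathbb Z^2$, invariant under translation by $(4,-4)$, with the following properties.

(i) We have $0\le x^\sigma\le2$ and $|q^\sigma|\le2d$. At dead points, $x^\sigma=0$ and $q^\sigma=2d$.

(ii) At every point, $Mx^\sigma+q^\sigma\ge0$ and $x^\sigma(Mx^\sigma+q^\sigma)=0$.

(iii) All $q^\sigma$ lie in one affine space of dimension two.

(iv) For $0\le t<k$, we have $\sigma_t\,(x^\sigma_{(0,2t)}-1)\ge\alpha^t/3$.

*Proof.* We define numbers $f_t,g_t\in[-1,1]$ backwards, starting from $f_{k+1}=g_{k+1}=f_k=g_k=0$. For $t=k,\dots,1$, put

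$$h_t(u)=(u+\beta f_{t+1})+(u+\beta g_{t+1})_+,$$

$$S_t=\tfrac18f_t-2\beta f_t-\beta h_t(f_t),\qquad p_t=\tfrac23+\tfrac18g_t-\beta g_t-\beta h_t(g_t),$$

and

$$(f_{t-1},g_{t-1})=\begin{cases}(p_t,\ S_t-p_t),&\sigma_{t-1}=1,\\ (S_t-p_t,\ p_t),&\sigma_{t-1}=-1.\end{cases} \tag{3.1}$$

Suppose that the numbers with indices $t$ and $t+1$ lie in $[-1,1]$. Then $|h_t(u)|\le3$ for $|u|\le1$, so

$$|S_t|\le\tfrac{21}{128},\qquad |p_t-\tfrac23|\le\tfrac{20}{128}.$$

Since $41/128<1/3$, we get $p_t\in[\frac13,1]$ and $S_t-p_t\in[-1,-\frac13]$. The induction therefore continues, and

$$\sigma_{t-1}f_{t-1}\ge\tfrac13. \tag{3.2}$$

Also $p_t+\beta g_t>0>S_t-p_t+\beta g_t$. Hence both choices in (3.1) satisfy the same two equations:

$$\begin{aligned}f_{t-1}+g_{t-1}+2\beta f_t&=\tfrac18f_t-\beta h_t(f_t),\\ (f_{t-1}+\beta g_t)_++(g_{t-1}+\beta g_t)_+&=\tfrac23+\tfrac18g_t-\beta h_t(g_t).\end{aligned} \tag{3.3}$$

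Now define $\xi$ on $\mathbb Z^2$. At dead points it is zero. At a vertex of level $t$ it is $\alpha^tf_t$ or $\alpha^tg_t$, according to the colour. At a link it is

$$\xi=\frac1d\,\psi(\xi_{\rm lower}+\gamma\,\xi_{\rm upper}),$$

where $\psi(y)=y$ for a plain link and $\psi(y)=y_+$ for a rectifying link. Clearly $|\xi|\le1$.

Consider a vertex $\nu$ of level $t\ge1$ with $\xi_\nu=\alpha^tu$. Let $\psi$ be the function attached to the two links below it. Since $d^2\alpha=1/8$,

$$d\,\alpha^{1-t}(M\xi)_\nu=\tfrac18u-\psi(f_{t-1}+\beta u)-\psi(g_{t-1}+\beta u)-\beta h_t(u).$$

This also holds for $t=k$, where $u=0$ and $h_k(0)=0$. By (3.3), the right-hand side is $0$ for colour $f$ and $-2/3$ for colour $g$. In particular, it does not depend on $\sigma$.

Let $\chi$ be the indicator function of the vertices and plain links. Set

$$x^\sigma=\xi+\chi,\qquad q^\sigma=\begin{cases}-Mx^\sigma&\text{at vertices},\\ -M\chi&\text{at links},\\ 2d&\text{at dead points}.\end{cases}$$

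Since $\xi\ge0$ at rectifying links, we have $0\le x^\sigma\le2$. Hence $|Mx^\sigma|\le2d$. Also $|M\chi|\le d$, and (i) follows.

For (ii), the expression $Mx^\sigma+q^\sigma$ is nonnegative at dead points, where $x^\sigma=0$. It is zero at vertices. At a link it equals $M\xi$, which vanishes if the link is plain. At a rectifying link, put $y=\xi_{\rm lower}+\gamma\xi_{\rm upper}$. Then $x^\sigma=y_+/d$ and $M\xi=y_-$, as required.

The function $q^\sigma$ depends on $\sigma$ only at vertices of level zero, and there it takes one value for each colour. This gives (iii). Finally, $(0,2t)$ is a vertex of colour $f$ and level $t$, so (iv) follows from (3.2). $\square$

Next we place many independent copies of this construction in a finite grid.

**Lemma 3.2** Let $A$ and the integer $k$ satisfy one of the following:

(a) $A=M_m(d,\gamma)$, $n=m^2$ and $1\le k\le m/30$;

(b) $A=C_\ell(\mu)$ with $\mu\ge0$, $d=4+\mu$, $n=4\ell$ and $1\le k\le n/16$.

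Then there are an integer $R$ with $n/(3600k^2)\le R\le n/2$, distinct indices $\nu_1,\dots,\nu_{kR}$, and an affine space $\mathcal Q$ of dimension at most $2R$ with the following property. For every $\sigma\in\{\pm1\}^{kR}$, some $q\in\mathcal Q$ with $\|q\|_\infty\le1$ satisfies

$$\sigma_i\Big(x(A,q)_{\nu_i}-\frac1{2d}\Big)>\alpha^k,\qquad i=1,\dots,kR. \tag{3.4}$$

*Proof.* (a) First consider one copy, with $\sigma\in\{\pm1\}^k$. Let $B=\{-14k,\dots,16k-2\}^2$, a square with $30k-1$ points on each side. Let $x^B$ solve the problem restricted to $B$ with data $q^\sigma$, and extend it by zero.

The restriction of $x^\sigma$ to $B$ is feasible for this problem. By Lemma 2.1, the difference $v=x^\sigma-x^B$ satisfies $0\le v\le2$, and it vanishes at dead points. On $B$, both $x^\sigma$ and $x^B$ satisfy $x=(Nx-q^\sigma)_+/d$. Therefore

$$v\le Nv/d\quad\text{on }B. \tag{3.5}$$

Let $E_j$ be the maximum of $v$ over the vertices whose $\ell^1$-ball of radius $2j$ lies in $B$. Apply (3.5) at a vertex and then at its links, each of which has only two neighbours that are not dead. We obtain

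$$E_0\le2,\qquad E_{j+1}\le\tau E_j,\qquad \tau=\frac{2(1+\gamma)^2}{d^2}\le\min\Big\{\frac12,\frac8{d^2}\Big\}.$$

Thus $\tau^7\le2^{-6}\cdot8/d^2=\alpha$. For $0\le t<k$, the ball of radius $14k$ about $(0,2t)$ lies in $B$, so $v_{(0,2t)}\le2\alpha^k$. By Lemma 3.1(iv) and $d\ge2$,

$$\sigma_t(x^B_{(0,2t)}-1)\ge\alpha^k\Big(\frac{8d^2}3-2\Big)>2d\,\alpha^k. \tag{3.6}$$

Now place $R=\lfloor m/(30k)\rfloor^2\ge n/(3600k^2)$ translates of $B$ in the grid, separated by single rows and columns. Give each translate its own sign vector and the corresponding data. Put $q=2d$ at all remaining points.

The vector that equals the respective $x^B$ on each translate and zero elsewhere solves the full problem. Indeed, different translates are not adjacent, and at the remaining points $Ax+q\ge-2(2+2\gamma)+2d\ge0$. Each translate contributes two parameters to $q$. Dividing $q$ and the solution by $2d$ turns (3.6) into (3.4).

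(b) The functions of Lemma 3.1 descend to the tube. The points that are not dead occupy the $2k+1$ layers $0\le i+j\le2k$. Place
$$R=\lfloor\ell/(2k+2)\rfloor\ge\lfloor\ell/(4k)\rfloor\ge n/(32k)$$
copies, separated by single layers, and put $q=2d$ elsewhere. Then argue as in (a). No truncation error occurs. $\square$

**Theorem 3.1** Let $A$, $d$, $n$ and $k$ be as in Lemma 3.2. If a scheme with $T$ rounds, width $W\ge n$ and degree $\Delta$ has accuracy $(8d^2)^{-k}$, then

$$k\le2(T+1)\log\frac{2^{17}k^2W}{n}+(T+1)(T+2)\log\Delta. \tag{3.7}$$

*Proof.* Append one round that tests the signs of $\tilde x_{\nu_i}-1/(2d)$ for $i=1,\dots,kR$. There are at most $n\le W$ such tests. If $\tilde x_{\nu_i}=F/G$, the test is the sign of $(F-G/(2d))G$, a polynomial of degree at most $2\Delta^{T+1}$. By (3.4), the added round returns $\sigma$. Hence inputs from $\mathcal Q$ reach at least $2^{kR}$ leaves of the extended tree.

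Parametrize $\mathcal Q$ by $2R$ real variables. By Lemma 2.2 with $\delta=2\Delta^t$, inputs from $\mathcal Q$ reach at most $(8\mathrm e\Delta^tW/R)^{2R}$ children of any node used in round $t$. Therefore

$$2^{kR}\le\prod_{t=1}^{T+1}\Big(\frac{8\mathrm e\Delta^tW}{R}\Big)^{2R}.$$

Take logarithms, divide by $R$, and use $8\mathrm e/R\le2^{17}k^2/n$. $\square$

**Corollary 3.1** There is an absolute constant $c>0$ such that, for all $\mu\ge0$, affine schemes with $T$ rounds and width $W\ge n\ge2$ obey the following bounds.

(i) An exact scheme for $A_m(\mu)$ has $T+1\ge c\sqrt n/\log W$.

(ii) An exact scheme for $C_\ell(\mu)$ has $T+1\ge cn/\log W$.

(iii) Let $A=A_m(\mu)$, $\Omega=\omega D^{-1}$ with $0<\omega\le2$, and $z^{(0)}=0$. A scheme that returns the vector $z_+^{(1)}$ of (1.3) exactly, for all $\|q\|_\infty\le1$, has $T+1\ge c\sqrt n/\log W$.

*Proof.* For (i) and (ii), apply (3.7) with $\Delta=1$ and $k=\lfloor m/30\rfloor$ or $k=\lfloor n/16\rfloor$. The logarithm in (3.7) is $O(\log W)$. If $k=0$, the claims hold for small $c$.

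For (iii), the vector $y=z^{(1)}_+$ satisfies $y=(\Omega(Ly-q))_+$. Thus it solves LCP$(\Omega^{-1}-L,q)$. We have $\Omega^{-1}-L=M_m((4+\mu)/\omega,0)$ and $(4+\mu)/\omega\ge2$. So Theorem 3.1 applies as in (i). $\square$

For polynomial $W$, the bounds (ii) and (iii) are sharp up to a factor $O(\log n)$. Chandrasekaran's algorithm [5] solves any $M$-matrix problem in at most $n$ rounds of width $n$. A sweep of (1.3) can be evaluated along antidiagonals in $2m-1$ rounds.

**Corollary 3.2** Fix $\mu\ge0$ and $a\ge1$. Let $A=A_m(\mu)$ with $2\le b\le m$, or $A=C_\ell(\mu)$ with $2\le b\le n$. A scheme with $n\le W\le n^a$, $\Delta\le n^a$ and accuracy $2^{-b}$ satisfies

$$T+1\ge c\sqrt{b/\log n},$$

where $c>0$ depends only on $\mu$ and $a$.

*Proof.* Put $c_0=\max\{30,\log(8d^2)\}$ and $k=\lfloor b/c_0\rfloor$. If $k=0$, the claim holds for small $c$. Otherwise $k\ge b/(2c_0)$ and $2^{-b}\le(8d^2)^{-k}$, so Theorem 3.1 applies. The right-hand side of (3.7) is $O((T+1)^2\log n)$. $\square$

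In particular, no method of polynomial width and degree solves these problems in a number of rounds that is polynomial in $\log n$ and $\log\log(1/\varepsilon)$. This is consistent with local superlinear convergence, whose neighbourhood depends on $q$.

We now show that (3.7) has the right order for affine schemes. For $W=n$, this requires a scheme that beats the $O(b)$ rounds of (1.2). The idea is related to iterative refinement with variable fixing; compare [19].

**Theorem 3.2** Let $A\in\mathcal M(d,\mu)$, $b\ge2$ and $W\ge n$. There is an affine scheme of width $W$ and accuracy $2^{-b}$ with

$$T\le C\Big(1+\frac{b}{\log(bW/n)}\Big),$$

where $C$ depends only on $d$ and $\mu$.

*Proof.* Suppose first that $W\ge bn$. In each round, split the interval known to contain each $q_i$ into $\lfloor W/n\rfloor+1$ equal parts. After $T$ rounds we know a constant vector $\bar q$ with $\|q-\bar q\|_\infty\le(W/n)^{-T}$. Return $x(A,\bar q)$. Lemma 2.3(ii) and the inequality $\log(W/n)\ge\frac12\log(bW/n)$ give the claim.

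For $n\le W<bn$, we have $\log b\ge\frac12\log(bW/n)$. It therefore suffices to construct a scheme of width $n$ with $O(b/\log b)$ rounds.

Write $z=z(A,q)$. We maintain a partition $P,Z,V$ of the indices and a number $\delta$ such that

$$z_i>0\ \ (i\in P),\qquad z_i<0\ \ (i\in Z),\qquad |z_i|\le\delta\ \ (i\in V). \tag{3.8}$$

Initially $V$ contains all indices and $\delta=\kappa$. The solution vanishes on $Z$, and its residual vanishes on $P$. Eliminating these indices gives $z_V=z(\tilde A,\tilde q)$, where

$$\tilde A=A_{VV}-A_{VP}A_{PP}^{-1}A_{PV},\qquad \tilde q=q_V-A_{VP}A_{PP}^{-1}q_P.$$

The vector $\tilde q$ is linear in $q$. By Lemma 2.3, $\tilde A\in\mathcal M(d,\mu)$ and $\|\tilde q\|_\infty\le\kappa\delta$.

Suppose that the tests have produced a constant vector $\bar q$ with $\|\bar q-\tilde q\|_\infty\le\eta$. Then $\bar z=z(\tilde A,\bar q)$ is known without further tests, and $\|\bar z-z_V\|_\infty\le\kappa\eta$. Move $i$ from $V$ to $P$ if $\bar z_i>\kappa\eta$, and to $Z$ if $\bar z_i<-\kappa\eta$. Then (3.8) holds with $\delta$ replaced by $2\kappa\eta$. We call this an *update with tolerance* $\eta$.

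Put $K=2\kappa\lceil b^{1/3}\rceil$. The scheme runs in phases. Each phase begins with two rounds that determine

$$J=\{i\in V:|\tilde q_i|>\delta/K\}.$$

*Case 1: $\kappa K|J|\le n$.* In one round, locate each $\tilde q_i$ with $i\in J$ in one of $\kappa K$ equal parts of $[-\kappa\delta,\kappa\delta]$. Take the midpoint of that part as $\bar q_i$, and put $\bar q_i=0$ outside $J$. Update with tolerance $\delta/K$.

*Case 2: $\kappa K|J|>n$.* Bisect the intervals of all $\tilde q_i$ simultaneously for $\lceil\log(4\kappa^4K^2)\rceil$ rounds. Update with tolerance $\delta/(4\kappa^3K^2)$. The new bound is $\delta'=\delta/(2\kappa^2K^2)$.

In Case 2, Lemma 2.3(iii) shows that, before the update,

$$\|z_V\|_1\ge\frac{\|\tilde q\|_1}{\kappa}>\frac{|J|\delta}{\kappa K}>\frac{n\delta}{\kappa^2K^2}=2n\delta'.$$

Entries of modulus at most $\delta'$ contribute at most $n\delta'$ to this sum. Every other entry contributes at most $\delta$ and leaves $V$ in the update. Hence more than $n\delta'/\delta=n/(2\kappa^2K^2)$ indices leave $V$. Case 2 therefore occurs at most $2\kappa^2K^2$ times in total.

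In either case, $\delta$ decreases by a factor of at least $K/(2\kappa)\ge b^{1/3}$. After $O(b/\log b)$ phases we have $\delta\le2^{-b}$, and we return $x^P$. By Lemma 2.3(iv), its error is at most $\delta$. The total number of rounds is

$$O(b/\log b)+O(b^{2/3}\log b)=O(b/\log b).\qquad\square$$

This scheme solves auxiliary problems with rounded data at no charge. Its purpose is to show that the lower bound is sharp in the model, and we do not propose it as a practical solver.

**Theorem 3.3** Fix $\mu>0$. Let $A=A_m(\mu)$ with $2\le b\le\sqrt n$, or $A=C_\ell(\mu)$ with $2\le b\le n$. For $W\ge n$, let $T^*$ be the least number of rounds of an affine scheme of width $W$ and accuracy $2^{-b}$. Then

$$c\Big(1+\frac b{\log(bW/n)}\Big)\le T^*+1\le C\Big(1+\frac b{\log(bW/n)}\Big),$$

where $c,C>0$ depend only on $\mu$. For $W=n$, iteration (1.2) with $\Omega=D^{-1}$ and $z^{(0)}=0$ reaches this accuracy in $O((T^*+1)\log b)$ steps.

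*Proof.* Both matrices belong to $\mathcal M(4+\mu,\mu)$, so Theorem 3.2 gives the upper bound.

For the lower bound, choose $c_0$ and $k$ as in the proof of Corollary 3.2. If $k=0$, then $b<c_0$ and the claim is trivial. Otherwise, since $k\le b$ and $bW/n\ge2$,

$$\log(2^{17}k^2W/n)\le19\log(bW/n).$$

Thus (3.7) gives $T^*+1\ge b/(76c_0\log(bW/n))$. Together with $T^*+1\ge1$, this proves the lower bound. The last statement follows because (1.2) needs $O(b)$ steps, by Lemma 2.3(ii). $\square$

Finally we consider tridiagonal matrices. The proof uses the familiar description of a one-dimensional obstacle problem by intervals.

**Theorem 3.4** A tridiagonal $M$-matrix has an exact affine scheme with one round and width $\binom{n+2}3$. If it also belongs to $\mathcal M(d,\mu)$, then for $b\ge2$ it has an affine scheme with one round, accuracy $2^{-b}$ and width at most $Cnb^2$. Here $C$ depends only on $d$ and $\mu$.

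*Proof.* Let $x=x(A,q)$. For an interval $J$ of indices, $A_{JJ}x_J+q_J\ge0$, so $x_J\ge(x^J)_J$. Equality holds if $J$ is a maximal interval in the support of $x$. Hence

$$x_i>0\iff x_i^J>0\ \text{ for some interval }J\ni i. \tag{3.9}$$

Test the $\binom{n+2}3$ linear functions $x_i^J$ with $i\in J$. This determines the support $P$, and $x=x^P$.

For the second claim, let $V_i$ be the set of indices within distance $s$ of $i$. Test $x_i^J$ only for $i\in J\subset V_i$, which takes at most $n(s+1)^2$ tests. Let $P$ consist of the indices $i$ for which some test is positive. By (3.9), $P$ lies in the support of $x$.

If $i\notin P$, then (3.9), applied to the problem restricted to $V_i$, shows that the solution of that problem vanishes at $i$. Run (1.2) from zero with $\Omega=I/d$ on the full and on the restricted problem. After $s$ steps the two iterates agree at $i$. By Lemma 2.3(ii),

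$$x_i\le2(1-\mu/d)^s/\mu.$$

Choose $s=O(b)$ so that this is at most $2^{-b}$. Return $x^P$ and apply Lemma 2.3(iv). $\square$

**Remark.** The proof of Theorem 3.1 bounds the number of sign vectors $\sigma$ that a fixed scheme can recover. By averaging, (3.7) also holds for a randomly chosen scheme that is accurate with probability at least $1/2$ for each $q$, with $k-1$ in place of $k$ on the left.

## 4. Examples

The following examples are exact calculations or consequences of Section 3. No computer experiments are reported.

**Example 4.1** For a Gauss–Seidel sweep we have $\gamma=\beta=0$. Then (3.3) becomes

$$f_t=8(f_{t-1}+g_{t-1}),\qquad g_t=8\big((f_{t-1})_++(g_{t-1})_+-\tfrac23\big).$$

Both components are increasing and convex. Nevertheless, the map folds the quadrants $f>0>g$ and $g>0>f$ onto the same region. Table 1 lists the four orbits that end at $(f_2,g_2)=(0,0)$. Each further level doubles the number of orbits, while the number of parameters remains two.

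**Table 1.** The recursion (3.1) for $k=2$ and $\gamma=0$.

| $(\sigma_0,\sigma_1)$ | $(f_0,g_0)$ | $(f_1,g_1)$ |
|---|---|---|
| $(+,+)$ | $(7/12,\,-1/2)$ | $(2/3,\,-2/3)$ |
| $(-,+)$ | $(-1/2,\,7/12)$ | $(2/3,\,-2/3)$ |
| $(+,-)$ | $(3/4,\,-5/6)$ | $(-2/3,\,2/3)$ |
| $(-,-)$ | $(-5/6,\,3/4)$ | $(-2/3,\,2/3)$ |

**Example 4.2** The test matrices $A(\mu,\eta,0)$ of [1] differ from $A_m(\mu)$ only in their strictly upper triangular part. The first sweep of (1.3) from zero does not use that part. Corollary 3.1(iii) therefore applies to the families $A(1,-1,0)$, $A(1,1,0)$ and $A(0,1,0)$ from Table 1 of [1]. Their sweeps can be vectorized along antidiagonals. No affine scheme of polynomial width improves that number of rounds by more than a factor $O(\log n)$.

**Example 4.3** The American option matrix $\mathrm{tridiag}(-\lambda\theta,1+2\lambda\theta,-\lambda\theta)$ of [1] belongs to $\mathcal M(1+2\lambda\theta,1)$. Take $\lambda\theta=2$. Then this matrix and $C_\ell(1)$ both belong to $\mathcal M(5,1)$, both have bounded bandwidth, and (1.2) has the same error bound $(4/5)^j$ for each.

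Let $2\le b\le n$, and let $W$ be a sufficiently large fixed multiple of $nb^2$. The tridiagonal problem is solved to accuracy $2^{-b}$ in one round. For the tube problem, $T^*+1$ is of order $b/\log b$. The number of rounds is thus not determined by the contraction factor of the fixed-point iteration.

## 5. Conclusions

We counted the successive rounds of sign tests needed for the linear complementarity problem when linear algebra is free. For the five-point Laplacian with a fixed positive shift and $2\le b\le\sqrt n$, the optimal count for affine schemes has order $1+b/\log(bW/n)$. At width $n$, the Jacobi form of the GFP method is within a factor $O(\log b)$ of this optimum. A sweep of the Gauss–Seidel form is sequential along antidiagonals, up to a logarithmic factor, for every affine scheme of polynomial width.

These are asymptotic worst-case results. The hard right-hand sides are nearly degenerate, and our constants give no information at the problem sizes used in [1].

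Two gaps remain. For the exact solution on the square grid by affine schemes of polynomial width, the count lies between the orders $\sqrt n/\log n$ and $n$. For rational schemes, we have not shown that the bound of Corollary 3.2 is sharp.

## References

1. X. M. Fang, General fixed-point method for solving the linear complementarity problem, *AIMS Math.*, **6** (2021), 11904–11920.
2. R. W. Cottle, J. S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Boston: Academic Press, 1992.
3. C. W. Cryer, The solution of a quadratic programming problem using systematic overrelaxation, *SIAM J. Control*, **9** (1971), 385–392.
4. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
5. R. Chandrasekaran, A special case of the complementary pivot problem, *Opsearch*, **7** (1970), 263–268.
6. M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.*, **13** (2002), 865–888.
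7. C. Reisinger, J. H. Witte, On the use of policy iteration as an easy way of pricing American options, *SIAM J. Financial Math.*, **3** (2012), 459–478.
8. B. Kumar, A. K. S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review, arXiv:2611.23948, 2026.
9. A. Yalamanda, P. Singh, A parallel APSOR SPIKE algorithm for classical and soft layer obstacle problems, arXiv:2611.29220, 2026.
10. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley, 1983.
11. Y. Fathi, Computational complexity of LCPs associated with positive definite symmetric matrices, *Math. Program.*, **17** (1979), 335–344.
12. K. Mulmuley, Lower bounds in a parallel model without bit operations, *SIAM J. Comput.*, **28** (1999), 1460–1509.
13. L. G. Valiant, Parallelism in comparison problems, *SIAM J. Comput.*, **4** (1975), 348–355.
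14. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.*, **133** (1968), 167–178.
15. P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.*, **18** (1995), 131–148.
16. G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, *Adv. Neural Inf. Process. Syst.*, **27** (2014).
17. M. Telgarsky, Benefits of depth in neural networks, *Proc. 29th Conference on Learning Theory*, 2016, 1517–1539.
18. I. Safran, A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory, arXiv:2601.01417, 2026.
19. A. M. Gleixner, D. E. Steffy, K. Wolter, Iterative refinement for linear programming, *INFORMS J. Comput.*, **28** (2016), 449–464.
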